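# Few-Sample Transfer of Shallow Decision Trees in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision tree that is moved to a new domain may need changes at only a few nodes. We study how many target samples an efficient algorithm needs to make up for these changes, given the source tree but no source data. Let the source tree have $s$ leaves and depth $h$. Consider all trees obtained from it by at most $k$ *edits*, each of which moves a threshold, relabels a leaf, or prunes a subtree. For every $\gamma\in(0,1/2]$ and every target distribution, with no assumption on the labels, we compute a classifier whose error is within $\varepsilon$ of the best such tree. We use $n=\tilde O(k^{1+\gamma}h/\varepsilon^2)$ samples and $(1/\gamma)^{O(h)}\mathrm{poly}(n)$ time. For depth $O(\log s)$ and fixed $\gamma$, this is polynomial time with a sample size close to the lower bound of $\Omega(k/\varepsilon^2)$. The classifier is not itself an edited tree.

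The same method competes on recall under a precision constraint that holds, up to a factor $1-\delta$, on unseen data. For deeper trees, the time can be reduced to $2^{\alpha h}\mathrm{poly}(s,n)$ for any fixed $\alpha>0$, using $\mathrm{poly}(k/\varepsilon)\cdot\tilde O(h)$ samples. Finally, for small fixed $\gamma$, we show that a factor $(1/\gamma)^{\Omega(h)}$ is unavoidable for statistical query algorithms.

**KEYWORDS:** Transfer learning, Decision trees, Agnostic learning, Sample complexity

## 1 INTRODUCTION

Suppose a decision tree detects faults in one communication network and is then installed in another. Much of its logic may remain valid, while some of its thresholds are now wrong. We do not know which ones, and labels in the new network are scarce and noisy. Retraining discards the source model. The promise of *transfer learning* is that we should pay only for what has changed.

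Chaubal et al. [7] study this setting under the restriction that the source data are unavailable. They expand the rectangles of the source tree in order to raise recall, prove that finding the best expansion is NP-hard, and give fast heuristics. They point out two limitations: their precision guarantee concerns only the observed target data, and they have no method for expanding and shrinking rectangles at the same time.

This leads us to ask for a transfer algorithm with the following properties:

1. Its sample size is governed by the *number of changes*, rather than by the size of the tree.
2. It competes on *unseen* data with the best changed tree, for every target distribution and any noise.
3. It runs in *polynomial time*, using only the source tree and the target sample.

Minimizing the training error gives the first two properties, but is intractable [12]. We show that all three can be achieved for trees of logarithmic depth.

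**Our Contributions:** In Section 3 we show that a tree with $k$ edits is close to a short signed sum of sets from a small dictionary. The dictionary is built without looking at the labels. In Section 4 we use it to define a linear program (LP). Every edited tree gives a feasible point, and every feasible point generalizes. The consequences, proved in Section 5, are as follows.

- We get within $\varepsilon$ of the best tree with $k$ edits, using $n=\tilde O(k^{1+\gamma}h/\varepsilon^2)$ samples and $(1/\gamma)^{O(h)}\mathrm{poly}(n)$ time (Theorem 2). Taking $\gamma=1/\log_2 k$ gives $\tilde O(kh/\varepsilon^2)$ samples and $(\log k)^{O(h)}\mathrm{poly}(n)$ time.
- Edits may also introduce up to $j$ new features on each path, out of $d$ features in total. This multiplies the time by $d^{O(j)}$ and replaces $h$ by $h+j\log d$ in the sample size.
- We match both the recall and the precision of an edited tree on unseen data, up to a factor $1-\delta$, given a lower bound on its true-positive mass (Theorem 3). Thresholds may move in either direction, so rectangles both expand and shrink.
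- When there are no new features, the time can be reduced to $2^{O(h/\sigma)}\mathrm{poly}(s,n)$ for any integer $\sigma\ge2$, using $n=(k/\varepsilon)^{O(\sigma\log\sigma)}\tilde O(h)$ samples (Theorem 4).

Section 6 gives lower bounds. All of our classifiers are obtained from weighted sums of rules, and need not be small trees.

## 2 PRIOR WORK & LIMITATIONS

Segev et al. [19] introduced two methods for transferring trees. STRUT refits thresholds, and SER grows and prunes subtrees. Both are greedy, as are the heuristics of [7], and none is known to compete with the best edited tree. In *theory revision*, Mooney [17] bounded the sample size by the syntactic distance between the initial and the correct model. That bound is a counting argument and does not supply an efficient algorithm. Efficient revision algorithms, such as those of [11], use queries.

Closest to our problem is the work of Harviainen, Sommer and Sorge [12] on minimizing training error by adjusting $k$ thresholds. They show that this is W[1]-hard in $k$. They also show that, under the Exponential Time Hypothesis, an instance $I$ cannot be solved in time $|I|^{o(h)}$, even when its $h$ cuts form a path. Dynamic programming over the thresholds of each node's ancestors takes $n^{O(h)}$ time, which is polynomial only for constant depth, the case treated in [2]. We avoid this hardness by allowing outputs that are not edited trees.

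Without a source tree, the best published algorithm for noiseless Boolean trees takes $d^{O(\log s)}$ time [9]. Polynomial time is ruled out under a subexponential LWE assumption [21]. Some dependence on depth should be expected even with a source tree. Editing a path includes agnostic learning of conjunctions, and a polynomial-time algorithm for that would learn DNF formulas [14]. The subexponential algorithms for conjunctions in [8, 13] use superpolynomially many samples.

We borrow several ideas. Splitting a rectangle into canonical sets goes back to range trees [3]. It was used for learning in [15] and studied in logarithmic dimension in [6]. An ordinary range tree, however, can split a rectangle into a number of sets that is exponential in $h$, which would erase the benefit of transfer. Charging a set the square root of its mass follows Scott and Nowak [18]. Summing differences between successive scales is the classical chaining method. Fitting a real-valued function and then thresholding it follows [13]. Theorem 4 carries the degree–weight trade-off used for Boolean features in [20] over to real thresholds.

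## 3 GEOMETRIC DECOMPOSITION

The target sample consists of $n$ independent pairs $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$. For $A\subseteq\mathbb R^d$, we write $|A|$ for the number of indices $i$ with $x_i\in A$. A randomized classifier is a function $f:\mathbb R^d\to[0,1]$, and $\mathrm{err}(f)=\mathbb E|f(x)-y|$. The failure probability is $\rho$, and $\tilde O(X)$ hides factors polylogarithmic in $X$ and $1/\rho$.

A *direction* is a feature together with a sign. A *half-space* in that direction is an open or closed threshold condition on the feature, or $\emptyset$, or $\mathbb R^d$. The half-spaces in one direction form a chain. Fix a set $U$ and an interval $J$. If some half-space $H$ in the chain has $|U\cap H|\in J$, then there is a smallest and a largest such half-space, and both can be found by sorting. This convention takes care of ties. A *rectangle* is an intersection of half-spaces.

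*Transfer Problem.* The source tree $T$ has $s$ leaves and depth at most $h$. We identify each node with its *address*, the sequence of left and right turns that leads to it. A node of another tree $T'$ is *edited* unless $T$ has the same cut, or the same labeled leaf, at that address. An internal node of $T'$ has a *new feature* unless $T$ tests the same feature at that address.

Let $\mathcal T(k,j)$ be the set of trees of depth at most $h$ that have at most $k$ edited nodes, and at most $j$ new features on each root-to-leaf path. Thus $\mathcal T(k,0)$ allows moving thresholds, relabeling and pruning. Our goal is to compete with $\mathcal T(k,j)$. We may assume $2\le k\le2^{h+1}$, and we put $K=4k$.

*Intuition.* An edited tree consists of at most $K$ pieces, each an unknown rectangle intersected with a known set. Handling the pieces separately would cost about $K^2$ samples. Instead, we place them inside approximate *containers* whose total mass is only $O(K^\gamma)$. We then resolve each piece within its container, at a statistical cost proportional to the square root of the container's mass.

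### 3.1 Pieces and containers

Fix $T'\in\mathcal T(k,j)$, and let $B_v$ be the rectangle of points that reach node $v$ in $T'$. *Mark* the edited internal nodes and the parents of edited leaves. Also mark all their lowest common ancestors. At most $2k-1$ nodes are marked. The *heads* are the root and the children of marked nodes, so there are at most $K$ heads.

If the subtree of a head $a$ contains a marked node, then it has a unique topmost one, $b(a)$, which may be $a$ itself. In this case let $E_a$ be the set of points that, when started at $a$, do not reach $b(a)$. Otherwise let $E_a=\mathbb R^d$.

**Lemma 1.** *There are sets $G_a\subseteq E_a$ such that $T'=\sum_a\mathbf 1[B_a\cap G_a]$, where the sum is over heads. Each $G_a$ belongs to a list of at most $2s+1$ sets that depends only on $T$ and the address of $a$.*

*Proof.* A point lies in $B_a\cap E_a$ exactly when $a$ is the last head on its path, so these sets partition $\mathbb R^d$. If $a$ is marked, then $E_a=\emptyset$ and we take $G_a=\emptyset$. If $a$ is an edited leaf, we take $G_a=\mathbb R^d$ or $\emptyset$ according to its label.

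In the remaining case, a point of $E_a$ meets no edited node from $a$ onwards. It is therefore classified by the source subtree $T_a$, and we take $G_a=E_a\cap\{T_a=1\}$. When $b(a)$ exists, the cuts leading from $a$ to $b(a)$ are unedited. Hence $G_a$ is determined by $T$, $a$ and $b(a)$. □

**Lemma 2.** *Let $0<\gamma\le1/2$. From $T$ and the sample points we can list $(1/\gamma)^{O(h)}d^j$ rectangles with the following property. For every $T'\in\mathcal T(k,j)$, the list contains rectangles $O_a\supseteq B_a$, one for each head, such that*
$$\sum_a|O_a\cap E_a|\le2K^\gamma n .$$

*Proof.* Put $\theta=\gamma\ln K/h$ and $\Lambda=\lceil h/\gamma\rceil$. We define $O_v$ from the top down, starting with $\mathbb R^d$ at the root. Let $c$ be a child of $v$, reached through the half-space $H_c$.

If $v$ is unedited, put $O_c=O_v\cap H_c$. Otherwise, let $\lambda_c$ be the largest integer in $\{0,\dots,\Lambda\}$ with $|O_v\cap H_c|\le ne^{-\theta\lambda_c}$. Let $H$ be the largest half-space in the direction of $H_c$ that satisfies $|O_v\cap H|\le ne^{-\theta\lambda_c}$, and put $O_c=O_v\cap H$. In both cases $O_c\supseteq B_c$, and
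$$|O_c|\le e^\theta|O_v\cap H_c|+n/K. \tag{1}$$
For edited $v$, the first term suffices when $\lambda_c<\Lambda$, by maximality of $\lambda_c$. The second suffices when $\lambda_c=\Lambda$, because $\theta\Lambda\ge\ln K$.

The rectangle $O_a$ is determined by its address, the features on its path, the positions of the edited nodes on that path, and their integers $\lambda_c$. The first three have $2^{O(h)}d^j$ possibilities. Containers shrink along a path, so the integers are non-decreasing. They therefore have at most $\binom{\Lambda+h}{h}\le(e(2+1/\gamma))^h$ possibilities. Enumerating these descriptions gives the list.

For a head $a$ of height $t$, let $N_a$ be the number of heads in its subtree, including $a$. Let $W_a$ be the sum of $|O_{a'}\cap E_{a'}|$ over those heads $a'$. We show by induction that
$$W_a\le e^{\theta t}\bigl(|O_a|+(N_a-1)n/K\bigr).$$
This is immediate if the subtree has no marked node. Otherwise let $b=b(a)$, so that $O_b=O_a\setminus E_a$. Summing over the two children $c$ of $b$ and using (1),
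$$W_a\le|O_a\cap E_a|+e^{\theta(t-1)}\sum_c\bigl(e^\theta|O_b\cap H_c|+N_cn/K\bigr).$$
The two sets $O_b\cap H_c$ partition $O_b$, and $\sum_cN_c=N_a-1$. This proves the claim. At the root it gives the bound $2e^{\theta h}n=2K^\gamma n$. □

A single container can be much larger than its piece. Lemma 2 controls only the sum, and it relies on the pieces coming from one tree.

### 3.2 Resolving a piece

Put $\beta=2^{-10}$.

**Lemma 3.** *Given a set $U$ and $g$ directions, we can list $2^{O(g)}$ pairs of rectangles with the following property. For every rectangle $B=H_1\cap\dots\cap H_g$ with these directions, some listed pair, called its bracket, satisfies $B^-\subseteq B\subseteq B^+$ and $|U\cap(B^+\setminus B^-)|\le\beta|U|$.*

*Proof.* If $|U|=0$, use $(\emptyset,\mathbb R^d)$. Otherwise put $u=\beta|U|/g$ and $U_0=U$. For $r=1,\dots,g$, let $i_r=\lfloor|U_{r-1}\setminus H_r|/u\rfloor$. Let $H_r^-$ and $H_r^+$ be the smallest and largest half-spaces in this direction that give the same integer $i_r$, and put $U_r=U_{r-1}\cap H_r^+$. Define $B^\pm=\bigcap_rH_r^\pm$.

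A point of $U\cap(B^+\setminus B^-)$ lies in $U_{r-1}\cap(H_r^+\setminus H_r^-)$ for some $r$. Each of these $g$ sets contains fewer than $u$ sample points, which gives the required bound.

The sets $U_{r-1}\setminus U_r$ are disjoint, and each contains at least $i_ru$ sample points. Hence $\sum_ri_r\le g/\beta$. The integers determine the bracket, and they can be chosen in at most $\binom{g/\beta+g}{g}\le(2e/\beta)^g$ ways. □

A *template* is a Boolean formula with a direction attached to each variable. It defines a set once each variable is replaced by a half-space in its direction.

**Lemma 4.** *Given a set $U$, $m$ directions and $0<\tau<1$, we can list $2^{O(m)}\tau^{-O(1)}$ subsets of $U$ with the following property. For every rectangle $B$ with these directions, there are listed sets $A_1,\dots,A_N$ and signs such that $\sum_r\pm\mathbf 1[A_r]$ is the indicator of a set $I\subseteq U\cap B$, and*
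$$|(U\cap B)\setminus I|\le\tau|U|,\qquad\sum_r\sqrt{|A_r|}\le4\sqrt{|U|},\qquad N\le5\tau^{-1/2}.$$
*Each listed set is the intersection of $U$ with a set defined by one of $2^{O(m)}\tau^{-O(1)}$ templates. These templates have $O(m+\log(1/\tau))$ variables and do not depend on the sample.*

*Proof.* At *scale* $t\ge1$, divide the half-spaces of $B$ into $t$ blocks of size $\lceil m/t\rceil$, padding with trivial half-spaces. Then run Split$(U,0,0)$.

**Algorithm 1** Split$(A,p,q)$ at scale $t$

```
1: if p = t then output A as accepted; return
2: if q = t then output A as undecided; return
3: (B⁻, B⁺) ← bracket of block p+1 with respect to A
4: Split(A ∩ B⁻, p+1, q)
5: Split(A ∩ (B⁺ \ B⁻), p, q+1)
```

The recursion has depth less than $2t$, so it outputs at most $4^t$ sets, and they are disjoint. Let $I_t$ be the union of the accepted sets and $J_t$ the union of the undecided ones. An accepted point satisfies every block, and a discarded point violates one. Thus $I_t\subseteq U\cap B\subseteq I_t\cup J_t$. Each undecided set has passed through line 5 exactly $t$ times, so
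$$|J_t|\le(4\beta)^t|U|=2^{-8t}|U|.$$
At scale $0$, let $U$ be the only output and call it undecided.

An output at scale $t$ is determined by at most $2t$ choices of a bracket and a branch. As $B$ varies, there are therefore $2^{O(t\lceil m/t\rceil)}=2^{O(m+t)}$ possible outputs. The branches alone determine a template with $O(m+t)$ variables. Put $t^*=\lceil\frac18\log_2(1/\tau)\rceil$. We list all intersections of a possible output at scale $t$ with one at scale $t+1$, for $0\le t<t^*$.

Since $I_{t+1}\setminus I_t=I_{t+1}\cap J_t$ and $I_t\setminus I_{t+1}=I_t\cap J_{t+1}$, we have
$$\mathbf 1[I_{t^*}]=\sum_{t<t^*}\bigl(\mathbf 1[I_{t+1}\cap J_t]-\mathbf 1[I_t\cap J_{t+1}]\bigr).$$
Term $t$ is a signed sum of at most $4^{2t+1}$ disjoint listed sets, which together contain at most $2\cdot2^{-8t}|U|$ sample points. By Cauchy–Schwarz, their square-root sizes sum to at most $\sqrt8\,4^{-t}\sqrt{|U|}$. The sum over $t$ is at most $4\sqrt{|U|}$. The total number of sets is at most $\frac4{15}16^{t^*}\le5\tau^{-1/2}$. Finally $|J_{t^*}|\le\tau|U|$, so we take $I=I_{t^*}$. □

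### 3.3 The dictionary

For a class of sets $\mathcal A$, let $\Pi_{\mathcal A}(n)$ be the largest number of subsets that it induces on $n$ points.

**Theorem 1.** *Let $0<\varepsilon<1$ and $0<\gamma\le1/2$. In $(1/\gamma)^{O(h)}d^{O(j)}\mathrm{poly}(n/\varepsilon)$ time we can construct a family $\mathcal D$ such that every $T'\in\mathcal T(k,j)$ has an approximation $F=\sum_{r\le N}\pm\mathbf 1[A_r]$, with $A_r\in\mathcal D$, satisfying*
$$\sum_i|F(x_i)-T'(x_i)|\le\varepsilon n,\qquad\sum_r\sqrt{|A_r|/n}\le6K^{(1+\gamma)/2},\qquad N\le\frac{8K^{1+\gamma/2}}{\sqrt\varepsilon}.$$
*Moreover, $\mathcal D$ lies in a sample-independent class $\mathcal A$ with $\ln\Pi_{\mathcal A}(2n)=O\bigl((h+\log(1/\varepsilon))\log n+j\log d\bigr)$.*

*Proof.* Put $\tau=\varepsilon/(2K^\gamma)$. For every container $O$ in Lemma 2 and every set $G$ that Lemma 1 lists for its address, apply Lemma 4 to $U=O\cap G$ and the directions on its path. Let $\mathcal D$ consist of all the resulting sets.

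Given $T'$, put $U_a=O_a\cap G_a$. Then $U_a\cap B_a=G_a\cap B_a$ and $\sum_a|U_a|\le2K^\gamma n$. Let $F$ be the sum of the approximations of these at most $K$ pieces. Its total error is at most $\tau\sum_a|U_a|\le\varepsilon n$. By Cauchy–Schwarz, the sum of square roots is at most $4\sum_a\sqrt{|U_a|/n}\le4\sqrt{2K^{1+\gamma}}$. The number of terms is at most $5K\tau^{-1/2}$.

Let $q=h+\log(1/\varepsilon)$, and note that $\log(1/\tau)=O(q)$. Each member of $\mathcal D$ is a set $G$ intersected with an instance of a template with $O(q)$ variables. There are $2^{O(q)}d^j$ choices of $G$ and the template. Let $\mathcal A$ contain all their instances. Each variable induces at most $2n+1$ subsets of $2n$ points, which gives the bound on $\Pi_{\mathcal A}$. □

## 4 LINEAR PROGRAMMING

Let $V$ be an explicit upper bound on $\ln\Pi_{\mathcal A}(2n)+\ln(16/\rho)$. Give each set the weight $\hat w(A)=\sqrt{(|A|+V)/n}$. The *cost* of a finite sum $F=\sum_Ac_A\mathbf 1[A]$ is $\sum_A|c_A|\hat w(A)$. We write $\bar F$ for $F$ clipped to $[0,1]$. A *loss* is a function $\ell:[0,1]\times\{0,1\}\to[0,1]$ that is 1-Lipschitz in its first argument.

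**Lemma 5.** *Fix a class $\mathcal A$, a loss $\ell$ and $R\ge1$. With probability at least $1-\rho$, every sum $F$ over $\mathcal A$ of cost at most $R$ satisfies*
$$\Bigl|\mathbb E\,\ell(\bar F(x),y)-\frac1n\sum_i\ell(\bar F(x_i),y_i)\Bigr|=O\bigl(R\sqrt{V/n}\bigr).$$

*Proof.* Write $P(A)$ for the probability of $A$, and let $P_n(A)=|A|/n$. The relative Vapnik–Chervonenkis inequalities [4, Theorem 5.1] state that, with probability at least $1-\rho/2$, all $A\in\mathcal A$ satisfy
$$P(A)-P_n(A)\le2\sqrt{P(A)V/n},\qquad P_n(A)-P(A)\le2\sqrt{P_n(A)V/n}.$$
On this event, each of $P(A)$ and $P_n(A)$ is at most twice the other plus $4V/n$. Hence $w(A)=\sqrt{P(A)+V/n}$ is within a factor $\sqrt5$ of $\hat w(A)$. Every sum of cost at most $R$ then lies in the sample-independent class
$$\mathcal F=\Bigl\{\sum_Ac_A\mathbf 1[A]:\sum_A|c_A|w(A)\le\sqrt5R\Bigr\}.$$

Let $\xi_i$ be independent random signs. On the same event, the empirical Rademacher complexity of $\mathcal F$ is
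$$\mathbb E_\xi\sup_{F\in\mathcal F}\frac1n\sum_i\xi_iF(x_i)\le5R\,\mathbb E_\xi\sup_{A\in\mathcal A}\frac{|\sum_{i:x_i\in A}\xi_i|}{n\,\hat w(A)}\le5R\sqrt{2V/n}.$$
The last step is Massart's lemma [16], applied to at most $2\Pi_{\mathcal A}(n)$ vectors of Euclidean norm at most $\sqrt n$.

Composition with the 1-Lipschitz maps $F\mapsto\ell(\bar F,y_i)$ does not increase this complexity. For a $[0,1]$-valued class, the uniform deviation is at most twice the empirical Rademacher complexity plus $O(\sqrt{\ln(8/\rho)/n})$, with probability at least $1-\rho/2$ [16]. The lemma follows. □

We now describe the LP. Put $R=14K^{(1+\gamma)/2}$, and take $n\ge CR^2V/\varepsilon^2$ for a sufficiently large absolute constant $C$. By Theorem 1, this holds for some
$$n=\tilde O\bigl(k^{1+\gamma}(h+j\log d)/\varepsilon^2\bigr). \tag{2}$$

*Variables:* There is a coefficient $c_A$ for each $A\in\mathcal D$, and a prediction $u_i\in[0,1]$ for each sample point. Write $F=\sum_Ac_A\mathbf 1[A]$.

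*Constraints:*
$$\sum_A|c_A|\hat w(A)\le R,\qquad\sum_i|F(x_i)-u_i|\le\varepsilon n .$$
Absolute values are expressed with auxiliary variables. Rounding $R$ up and the weights down to rationals, each within a factor of two, affects only $C$.

*Objective function:* The objective depends only on $u$, and is chosen in Section 5. The output is the randomized classifier $f=\bar F$.

The LP has size polynomial in $|\mathcal D|$ and $n$. It has two properties.

**(P1)** *For every $T'\in\mathcal T(k,j)$, some feasible point has $u_i=T'(x_i)$ for all $i$.* Indeed, the approximation in Theorem 1 has cost at most $6K^{(1+\gamma)/2}+N\sqrt{V/n}$. This is at most $R$, because $n\ge KV/\varepsilon$.

**(P2)** *For a fixed loss $\ell$, with probability at least $1-\rho$, every feasible point satisfies*
$$\Bigl|\mathbb E\,\ell(f(x),y)-\frac1n\sum_i\ell(u_i,y_i)\Bigr|\le2\varepsilon.$$
This follows from Lemma 5 and the inequality $|\bar F(x_i)-u_i|\le|F(x_i)-u_i|$.

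## 5 RESULTS

Throughout this section the target distribution is arbitrary. We rescale $\varepsilon$ and $\rho$ by constants where needed.

### 5.1 Classification error

**Theorem 2.** *Given $T$, $h$, $k$, $j$, $\gamma\in(0,1/2]$ and a target sample of size (2), we can compute in $(1/\gamma)^{O(h)}d^{O(j)}\mathrm{poly}(n)$ time a deterministic classifier whose error, with probability at least $1-\rho$, is at most*
$$\inf_{T'\in\mathcal T(k,j)}\mathrm{err}(T')+\varepsilon .$$

*Proof.* Minimize $\frac1n\sum_i|u_i-y_i|$ over the LP. Fix a tree $T'$ whose error is within $\varepsilon$ of the infimum. By Hoeffding's inequality, its training error is at most $\mathrm{err}(T')+\varepsilon$. Properties (P1) and (P2) then give $\mathrm{err}(f)\le\mathrm{err}(T')+3\varepsilon$.

To remove the randomization, observe that $\mathrm{err}(f)=\int_0^1\mathrm{err}(\mathbf 1[f>t])\,dt$. Some threshold $t$ is therefore at least as good as $f$. These threshold classifiers are nested, so $O(\log(2/\rho)/\varepsilon^2)$ held-out samples suffice to select one within $\varepsilon$ of the best. □

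In particular, let $h=O(\log s)$, and let $\gamma$ and $j$ be constants. Then the time is polynomial in $s$, $d$ and $n$.

### 5.2 Recall under a precision constraint

Let $\mathrm{tp}(f)=\mathbb E[f(x)y]$ be the true-positive mass of $f$. Its precision is $\mathrm{pr}(f)=\mathrm{tp}(f)/\mathbb Ef(x)$, and its recall is $\mathrm{rec}(f)=\mathrm{tp}(f)/\mathbb Ey$. All three refer to the target distribution.

**Theorem 3.** *Let $p,\pi\in(0,1]$ and $\delta\in(0,1)$ be given. With the sample size and time of Theorem 2 for $\varepsilon=\delta\pi/3$, we can compute a randomized classifier $f$ with the following guarantee. For any fixed $T'\in\mathcal T(k,j)$ with $\mathrm{pr}(T')\ge p$ and $\mathrm{tp}(T')\ge\pi$, with probability at least $1-\rho$,*
$$\mathrm{pr}(f)\ge(1-\delta)p\qquad\text{and}\qquad\mathrm{rec}(f)\ge(1-\delta)\,\mathrm{rec}(T').$$

*Proof.* Add the constraint $\frac1n\sum_iu_i(y_i-p)\ge-\varepsilon$, and maximize $\frac1n\sum_iu_iy_i$. We have $\mathbb E[T'(x)(y-p)]\ge0$. By (P1) and Hoeffding's inequality, $T'$ gives a feasible point with value at least $\mathrm{tp}(T')-\varepsilon$.

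Apply (P2) to the losses $uy$ and $u(y-p)+p$. This gives
$$\mathrm{tp}(f)\ge\mathrm{tp}(T')-3\varepsilon,\qquad p\,\mathbb Ef(x)\le\mathrm{tp}(f)+3\varepsilon.$$
The first inequality proves the recall bound, and also shows that $\mathrm{tp}(f)+3\varepsilon\ge\pi$. The second then gives
$$\mathrm{pr}(f)\ge p\Bigl(1-\frac{3\varepsilon}{\mathrm{tp}(f)+3\varepsilon}\Bigr)\ge(1-\delta)p.\qquad□$$

### 5.3 Deeper trees

Additional samples reduce the exponent of the depth.

**Theorem 4.** *Let $j=0$, and let $\sigma\ge2$ be an integer. The guarantees of Theorems 2 and 3 can be obtained with $n=(k/\varepsilon)^{O(\sigma\log\sigma)}\tilde O(h)$ samples in $2^{O(h/\sigma)}\mathrm{poly}(s,n)$ time.*

*Proof.* We change only the dictionary and $R$. Put $\tau=\varepsilon/(2K)$, $L=\lceil\log_2(1/\tau)\rceil$ and $M=\sigma^2L$. The AND of $M$ bits is approximated pointwise within $\tau$ by a multilinear polynomial of degree $O(\sqrt{ML})$ [5]. Let $t=\min\{M,C'\sigma L\}$ bound its degree, where $C'\ge1$ is an integer constant. By Möbius inversion, each coefficient has absolute value at most $2^{t+1}$. There are at most $(eM/t)^t\le(e\sigma)^t$ monomials. Thus their number and their total absolute weight are both at most
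$$W=2(2e\sigma)^t=(k/\varepsilon)^{O(\sigma\log\sigma)}.$$

Since $j=0$, every head $a$ has the address of a node of $T$. Divide the half-spaces of $B_a$ into $M$ blocks of size at most $\lceil h/M\rceil$, and substitute their indicators into the polynomial. Each monomial becomes a rectangle with $O(h/\sigma)+t$ known directions. Apply Lemma 4 to it, with $U=G_a$ and accuracy $\tau/W$.

Take $n\ge VW/\tau$. Enumerating the nodes, the sets $G_a$ and the monomials gives a dictionary of size $2^{O(h/\sigma)}\mathrm{poly}(s,n)$. Counting templates as in Theorem 1, we may take $V=O((h+\log(W/\tau))\log n+\log(2/\rho))$.

Each piece incurs error at most $\tau n$ from the polynomial and at most $\tau n$ from Lemma 4. The total error is at most $\varepsilon n$. The total cost is at most
$$KW\bigl(4+5\sqrt{W/\tau}\sqrt{V/n}\bigr)\le9KW.$$
So (P1) holds with $R=9KW$, and (P2) holds once also $n\ge CR^2V/\varepsilon^2$. The stated sample size meets both conditions on $n$. The proofs of Theorems 2 and 3 now apply unchanged. □

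For example, suppose that $h\le(\log s)^{1.9}$, that $k$ and $1/\varepsilon$ are polylogarithmic in $s$, and that $\rho$ is constant. Then $s^{o(1)}$ samples and $\mathrm{poly}(s)$ time suffice.

### 5.4 Random forests

Consider $z$ source trees of depth at most $h$. Let $F^*$ be any fixed weighted average of edited versions of them, with up to $k$ edits in *each* tree and up to $j$ new features on each path. We use the union of the $z$ dictionaries, which adds $\ln z$ to $V$.

The feasible region is convex, so by (P1) it contains a point with $u_i=F^*(x_i)$. Minimizing $\sum_i(u_i-y_i)^2$ over this region is a convex quadratic program. Applying (P2) to the loss $(u-y)^2/2$, and Hoeffding's inequality to $F^*$, gives
$$\mathbb E(f(x)-y)^2\le\mathbb E(F^*(x)-y)^2+O(\varepsilon).$$
The sample size is $\tilde O(k^{1+\gamma}(h+j\log d+\log z)/\varepsilon^2)$, and the time grows by a factor $\mathrm{poly}(z)$. This guarantee concerns the averaged score of the forest, and does not cover its majority vote.

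## 6 LOWER BOUNDS

If $T$ has at least $k$ reachable leaves, then relabeling them shatters $k$ points. The standard agnostic lower bound [1, Chapter 5] shows that every algorithm needs $\Omega(k/\varepsilon^2)$ target samples, for sufficiently small $\varepsilon$ and $\rho$. For $j=0$, Theorem 2 is within a factor $k^\gamma h$ of this bound, up to logarithms.

We next consider the time needed to reduce $\gamma$. A *statistical query* algorithm sees the distribution only through an oracle. On a query $g$ with values in $[0,1]$ and mean $p$, the oracle $\mathrm{VSTAT}(N)$ returns $p$ up to an error of $\max\{1/N,\sqrt{p(1-p)/N}\}$ [10]. This models the accuracy available from $N$ samples. The proof below uses the pairwise correlation method of [10].

**Theorem 5.** *Fix $0<\gamma\le10^{-8}$. For all sufficiently large $h$ and for $k=2^{h-1}$, there is a source tree of depth $h$ with the following property. Suppose an algorithm uses $\mathrm{VSTAT}(k^{1+\gamma})$ and, for every target distribution, gets within error $1/4$ of the best tree in $\mathcal T(k,0)$ with probability at least $2/3$. Then it needs at least $(1/\gamma)^{h/5}$ queries.*

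*Proof.* We use labels $\pm1$ and put $m=h-2$. The features are a uniform vector $x\in[0,1]^m$, independent uniform signs $z_u$ for $u\in\{0,1\}^m$, and one constant feature. The first $m$ levels of $T$ are complete, and level $i$ tests $x_i$. The node at address $u$ tests the constant feature. Its children are stumps that predict $z_u$ and $-z_u$.

*The target.* Draw the thresholds of the first $m$ levels independently and uniformly from $[\frac12-w,\frac12+w]$, where $w=\sqrt\gamma/2$. The rectangle $B_u\subseteq[0,1]^m$ then has independent side lengths $q_1,\dots,q_m$, uniform in the same interval. Call $B_u$ *light* if its volume is at most $\mu=2^{-(1-\gamma)m}$. Draw independent signs $\xi_u$. Label each light rectangle by $\xi_uz_u$, and label the remaining points by fair coins. The conditional mean of the label is
$$f^*=\sum_{u\text{ light}}\xi_uz_u\mathbf 1[B_u].$$

The expected volume outside the light rectangles is at most
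$$\mu^{-1}\,\mathbb E\sum_u\mathrm{vol}(B_u)^2=\bigl((1+\gamma/3)2^{-\gamma}\bigr)^m=o(1).$$
Moving the thresholds of the first $m+1$ levels takes fewer than $k$ edits. So, with probability $1-o(1)$, some tree in $\mathcal T(k,0)$ has error $o(1)$.

*One test function.* Fix $\varphi(x,z)$ and put $\varphi_u(x)=\mathbb E_z[\varphi z_u]$. By Bessel's inequality, $\sum_u\|\varphi_u\|^2\le\|\varphi\|^2$, where norms are in $L_2$. Let $\eta=2^{-3\gamma m}$. Call $B_u$ *bad* if it is light and $\langle\varphi_u,\mathbf 1[B_u]\rangle^2>\eta\mu\|\varphi_u\|^2$. Let $\alpha$ be the probability of this event.

Two light rectangles at address $u$, with side lengths $q$ and $q'$, overlap in volume
$$\prod_i\min(q_i,q_i')\le\mu\,e^{-\|q-q'\|_1/2}.$$
This is at most $\eta\mu/2$ unless $\|q-q'\|_1\le D$, where $D=2\ln(2/\eta)\le5\gamma m$ for large $m$. An $\ell_1$ ball of radius $D$ has probability at most
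$$v=\frac{(2D)^m}{m!\,(2w)^m}\le(10e\sqrt\gamma)^m.$$

Suppose $\alpha>0$. Let $\psi$ be the expectation of $\mathrm{sign}\langle\varphi_u,\mathbf 1[B_u]\rangle\cdot\mathbf 1[B_u]$, conditioned on $B_u$ being bad. Cauchy–Schwarz gives $\|\psi\|^2\ge\eta\mu$. Expanding the square over two independent bad rectangles gives $\|\psi\|^2\le\eta\mu/2+\mu v/\alpha$. Hence $\alpha\le2v/\eta$.

If no rectangle is bad, then $\sum_{u\text{ light}}\langle\varphi_u,\mathbf 1[B_u]\rangle^2\le2^{-(1+2\gamma)m}\|\varphi\|^2$. Put $N=k^{1+\gamma}\le4\cdot2^{(1+\gamma)m}$. A union bound over $u$ and Hoeffding's inequality for the signs $\xi_u$ give, for large $m$,
$$\Pr\Bigl[|\langle\varphi,f^*\rangle|>\frac{\|\varphi\|}{2\sqrt N}\Bigr]\le\frac{2^{m+1}v}{\eta}+2e^{-2^{\gamma m}/32}\le(100\sqrt\gamma)^m\le\gamma^{m/4}. \tag{3}$$

*The oracle.* Fix the algorithm's coins. Answer each query $g$ by its mean $p_0$ under uniformly random labels. The resulting queries and output do not depend on the target. Put $\varphi=(g(\cdot,1)-g(\cdot,-1))/2$. The true mean $p$ satisfies $p-p_0=\langle\varphi,f^*\rangle$, and $\|\varphi\|^2\le p_0(1-p_0)$.

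Outside the event in (3), the difference $\Delta=|p-p_0|$ satisfies
$$4N\Delta^2\le p_0(1-p_0)\le p(1-p)+\Delta.$$
So either $\Delta\le1/N$ or $\Delta^2\le p(1-p)/N$, and the answer is legal.

Suppose there are fewer than $(1/\gamma)^{h/5}$ queries. Apply (3) to each query and to the output classifier. With probability $1-o(1)$, all answers are legal and the output has error $1/2-o(1)$, while the best edited tree has error $o(1)$. Averaging over the coins yields a target on which the algorithm fails. □

Theorem 5 does not apply to algorithms that inspect individual samples.

## 7 CONCLUSION

For a source tree of logarithmic depth, the effect of $k$ edits can be learned in polynomial time from a number of target samples that is almost linear in $k$. This holds for every distribution and any label noise. It also gives a precision guarantee on unseen data when rectangles both expand and shrink.

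Several questions remain. We do not know whether the factor $k^\gamma$ can be removed in polynomial time by an algorithm outside the statistical query model. We compete with edited trees, and not with arbitrary unions of overlapping expanded rectangles. Finally, the constants in our exponents are large, so a practical method would need to search the dictionary without listing it.
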